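# A Short Proof of an Inversion Theorem for a Countable System of Equations Arising in Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Katehakis, Smit and Spieksma computed the inverse of a finite or infinite rate matrix $B$ that is tridiagonal apart from its first column and has zero row sums apart from its first row. We give a short proof of their result, assuming that $Bf=0$ has no nonzero bounded solution. For finite $B$ this means nonsingularity, and for infinite $B$ it follows from ergodicity, which they invoke.

A single triangular factorization covers finite and infinite matrices, with or without vanishing rates.

We also give a direct proof of their theorem that the eigenvalues of a finite nonsingular $B$ have negative real parts.

## 1 Introduction

### 1.1 Motivation

Consider a birth-and-death process that can also jump from any state to state $0$, and that is stopped at a positive rate while in state $0$. Its expected occupation times are the entries of $-B^{-1}$, where $B$ is its rate matrix.

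The main result of Katehakis, Smit and Spieksma [7, Algorithm 1 and Propositions 1–6] is a construction of $B^{-1}$, at quadratic cost when $B$ is finite. It runs recurrences forward from an unknown constant, which is then determined by a quotient of two series. These recurrences divide by the birth and death rates, so vanishing rates require a separate procedure.

Here we eliminate in the opposite direction. This gives a factorization $-B=UL$ in which $U$ is bidiagonal and solving with $L$ amounts to taking averages. There is no unknown constant and no division by a birth or death rate, apart from the positive stopping rate.

Section 1.2 fixes the notation and the assumption, and Section 1.3 discusses earlier work. Section 2 proves the inversion theorem and derives the formulas of [7] from it. Section 3 proves the eigenvalue theorem [7, Theorem 1], and Section 4 gives three applications. We do not treat the iterative construction of the eigenvalues in [7], or the extension to further nonzero columns that is sketched there.

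### 1.2 Preliminaries

The states are the integers $0\le i\le\ell$, where $\ell\le\infty$. We write $d_i,u_i,z_i,w_i$ for the numbers $b^d_i,b^u_i,b^z_i,b^w_i$ of [7]. They are nonnegative and satisfy

$$w_i=d_i+u_i+z_i>0,\qquad d_0>0,\qquad z_0=0.$$

If $\ell<\infty$, then $u_\ell=0$ and terms containing $u_\ell$ are omitted. The matrix is

$$B=\begin{bmatrix}-w_0&u_0&0&0&\cdots\\ d_1+z_1&-w_1&u_1&0&\cdots\\ z_2&d_2&-w_2&u_2&\ddots\\ z_3&0&d_3&-w_3&\ddots\\ \vdots&\vdots&\ddots&\ddots&\ddots\end{bmatrix}.$$

With the convention $f_{-1}=0$, it acts on column vectors by

$$(Bf)_i=d_i(f_{i-1}-f_i)+u_i(f_{i+1}-f_i)+z_i(f_0-f_i).\tag{1}$$

Let $\Delta=\operatorname{diag}(w_i)$ and write $-B=\Delta(I-P)$. Then $P\ge0$ is the transition matrix of the jump chain, which is stopped with probability $d_0/w_0$ at each visit to $0$.

Our assumption is the following.

**(A)** *The only bounded solution of $Bf=0$ is $f=0$.*

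For finite $\ell$, this says that $B$ is nonsingular. For any $\ell$, it holds if the jump chain reaches $0$ with probability one from every state. Indeed, the chain is then stopped almost surely, so $P^n\mathbf 1\to0$ entrywise, and a bounded solution satisfies $f=P^nf\to0$.

The proof of Proposition 2 in [7] invokes an ergodicity assumption without defining it. We take this to mean ergodicity of the process without stopping, which implies (A) by the argument just given. Section 2.1.2 shows that the result is false if no such assumption is made.

### 1.3 Related Literature

For finite $\ell$, one can invert the tridiagonal part of $B$ and add a rank-one correction. This route is reviewed in [7]; it rests on a separate tridiagonal inversion theorem such as that of [9]. Chen and Zhang [3] solve the Poisson equation for all irreducible single birth processes. Their formula divides by the birth rates and leaves the value at $0$ to be determined.

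The idea used here, Gaussian elimination starting from the last state, is classical. It underlies the level reduction of Gaver, Jacobs and Latouche [4] and the state reduction of Grassmann, Taksar and Heyman [5]. The closest general result is Heyman's upper–lower factorization for infinite ergodic chains [6], whose factors are described through censored chains; see [2] for a recent account. Arcia-Manoleskos and Domínguez de la Iglesia [1] study such factorizations for irreducible birth-and-death generators, where $z_i=0$.

Our contribution is to normalize the factors of $B$ so that each row of $L$ after the first subtracts an average of earlier entries. This one property shows both that the pivots are nonzero and that the inverse has bounded columns, without censoring or irreducibility.

The series in Proposition 4 is the standard potential matrix [8]. Section 3 adapts the maximal-coordinate argument for diagonally dominant matrices found in Taussky [11], with the path condition of Shivakumar and Chew [10]. None of these results is assumed in the proofs.

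## 2 Computation of the Inverse of Matrix $B$

### 2.1 The Non Homogeneous Case, in Finite or Infinite Dimension

**Algorithm 1.** *Computation of $C=(c(i,j))$.*

*Stage 0.* Put $p_0=d_0$, and find numbers $t_i\in[0,1]$ and $p_i$ such that

$$p_i=w_i-u_it_{i+1},\qquad p_it_i=d_i\qquad(i\ge1).\tag{2}$$

For finite $\ell$ this is a backward recursion starting from $p_\ell=w_\ell$. For infinite $\ell$, use the continued fraction (5) below.

*Stage 1.* With empty products equal to $1$, put

$$v(i,j)=\frac{u_i\cdots u_{j-1}}{p_i\cdots p_j}\quad(j\ge i),\qquad v(i,j)=0\quad(j<i).\tag{3}$$

*Stage 2.* Put $c(0,j)=-v(0,j)$, and for $i=1,2,\dots$ put

$$c(i,j)=t_i\,c(i-1,j)+(1-t_i)\,c(0,j)-v(i,j).\tag{4}$$

**Theorem 1.** *Let $\ell\le\infty$ and assume (A). Then (2) has a solution with $t_i\in[0,1]$, and every such solution has all $p_i>0$. The resulting matrix $C$ satisfies*

$$BC=CB=I,$$

*with absolutely convergent sums. It is the only right inverse of $B$ with bounded columns.*

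The four propositions below prove the theorem.

**Proposition 1.** *The system (2) has a solution with $t_i\in[0,1]$.*

*Proof.* Let $\varphi_i(s)=d_i/(w_i-u_is)$ if $d_i>0$, and $\varphi_i=0$ otherwise. Each $\varphi_i$ is a continuous nondecreasing map of $[0,1]$ into itself. Hence the nondecreasing limit

$$t_i=\lim_{n\to\infty}\varphi_i\circ\varphi_{i+1}\circ\cdots\circ\varphi_n(0)\tag{5}$$

exists. (For finite $\ell$, take $n=\ell$ and $t_{\ell+1}=0$.) By continuity $t_i=\varphi_i(t_{i+1})$, which gives (2). ∎

Fix any such solution. Define a lower triangular matrix $L$ and an upper bidiagonal matrix $U$ by

$$(Lf)_0=f_0,\qquad (Lf)_i=f_i-t_if_{i-1}-(1-t_i)f_0\quad(i\ge1),$$

$$(Ug)_i=p_ig_i-u_ig_{i+1}\quad(i\ge0).$$

**Proposition 2.** *We have $-B=UL$.*

*Proof.* In row $0$, $(ULf)_0=d_0f_0-u_0(f_1-f_0)=-(Bf)_0$. For $i\ge1$, (2) gives

$$\begin{aligned}(ULf)_i&=(p_i+u_it_{i+1})f_i-d_if_{i-1}-u_if_{i+1}-(p_i+u_it_{i+1}-d_i-u_i)f_0\\&=w_if_i-d_if_{i-1}-u_if_{i+1}-z_if_0=-(Bf)_i.\qquad∎\end{aligned}$$

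**Proposition 3.** *Under (A), all $p_i$ are positive, $C\le0$, and $C$ is the unique right inverse of $B$ with bounded columns.*

*Proof.* The equation $Lf=g$ has the unique solution

$$f_0=g_0,\qquad f_i=t_if_{i-1}+(1-t_i)f_0+g_i.$$

By induction $|f_i|\le|g_0|+\dots+|g_i|$. So $L^{-1}$ maps finitely supported vectors to bounded vectors. It also preserves nonnegativity.

We have $p_i\ge0$ by (2). If $p_n=0$, the triangular block of $U$ with indices $0,\dots,n$ is singular. Then $Ug=0$ for some nonzero $g$ supported on those indices. The vector $f=L^{-1}g$ is bounded and nonzero, and $Bf=-Ug=0$. This contradicts (A).

Thus $V=(v(i,j))$ is defined. Its columns are nonnegative and finitely supported, and $UV=I$ by (3). Stage 2 says that $C=-L^{-1}V$. Therefore $C\le0$, its columns are bounded, and $BC=UV=I$. Uniqueness follows from (A), applied to the columns of a difference. ∎

For finite $\ell$ the proof is complete. The last step is needed only for infinite matrices.

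**Proposition 4.** *Under (A), $CB=I$, with absolutely convergent sums.*

*Proof.* The equation $BC=I$ reads $-C=\Delta^{-1}+P(-C)$. Iterating it and using $-C\ge0$ gives

$$0\le G:=\sum_{n\ge0}P^n\Delta^{-1}\le-C.$$

So $G$ has bounded columns. Since all terms are nonnegative, we may split off the first term of the series in either of two ways:

$$G=\Delta^{-1}+PG,\qquad G\Delta=I+G\Delta P.$$

The first identity says $B(-G)=I$, so $-G=C$ by uniqueness. The second then says $CB=I$, and shows that its sums converge absolutely. ∎

This proves Theorem 1.

Since $v(i,j)=v(i,j-1)u_{j-1}/p_j$ for $j>i$, each entry costs a bounded number of arithmetic operations. For finite $\ell$ the total is $\mathcal O(\ell^2)$. For infinite $\ell$, the block with indices at most $n$ costs $\mathcal O(n^2)$ once the limit $t_{n+1}$ is known.

Finally, the matrix $|C|\,|B|=2G\Delta-I$, with entrywise absolute values, has bounded columns. By Fubini's theorem, $x=yC$ solves $xB=y$ for every absolutely summable row vector $y$.

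#### 2.1.1 The formulas of Katehakis, Smit and Spieksma

Continue to assume (A). Equations (3) and (4) give

$$c(i,0)=-\frac1{d_0},\qquad \gamma_j:=\frac{c(0,j)}{c(0,0)}=\frac{u_0\cdots u_{j-1}}{p_1\cdots p_j}.\tag{6}$$

The first formula is [7, Proposition 1]. The second holds also when rates vanish, so it replaces the segment-by-segment procedure of [7, Proposition 6]. The recurrences in Propositions 2, 4 and 5 of [7] are individual entries of $CB=I$ and $BC=I$, solved for their last term.

It remains to obtain the starting value $\gamma_1$ of [7, Proposition 3], where all $d_i>0$. Let $\rho$ and $\eta$ solve

$$d_{j+1}x_{j+1}=w_jx_j-u_{j-1}x_{j-1}\qquad(1\le j<\ell),$$

with $(\rho_0,\rho_1)=(0,1)$ and $(\eta_0,\eta_1)=(1,0)$. Row $0$ of $CB=I$ says that

$$\gamma_j=\rho_j\gamma_1+\eta_j,\qquad d_1\gamma_1+\sum_{j\ge1}z_j\gamma_j=u_0.$$

Put $R_n=d_1+\sum_{j=1}^nz_j\rho_j$. Summing the recurrence gives $d_{n+1}\rho_{n+1}=u_n\rho_n+R_n$, so $R_n\ge d_1>0$ by induction. Consequently

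$$\frac{u_0-\sum_{j=1}^nz_j\eta_j}{d_1+\sum_{j=1}^nz_j\rho_j}=\gamma_1+\frac1{R_n}\sum_{j>n}z_j\gamma_j.$$

The right side equals $\gamma_1$ for $n=\ell<\infty$, and tends to $\gamma_1$ when $\ell=\infty$. This is the formula of [7], read as a limit of quotients because its two series can diverge. Thus their algorithm produces the same matrix $C$.

#### 2.1.2 The role of the assumption

The sign conditions alone do not suffice. For $\ell=2$, the last two rows of $B$ can be $(0,-1,1)$ and $(0,1,-1)$, and then $B$ is singular.

For $\ell=\infty$, even positive rates do not suffice. Take $d_i=1$ and $u_i=2+2^{-i}$ for $i\ge0$, and $z_i=2^{-i}$ for $i\ge1$. Suppose that $CB=I$ and $c(0,0)=-1/d_0$, as in [7]. Then $\gamma_j=-c(0,j)$ satisfies

$$\gamma_0=1,\qquad \gamma_{j+1}-\gamma_j=u_{j-1}(\gamma_j-\gamma_{j-1}),\qquad \gamma_1+\sum_{j\ge1}2^{-j}\gamma_j=3.$$

If $\gamma_1=1$, all $\gamma_j$ equal $1$ and the last equation reads $2=3$. Otherwise $|\gamma_j-1|\ge2^{j-1}|\gamma_1-1|$ and the series diverges. So no such $C$ exists.

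### 2.2 The Homogeneous Case

Let $d,u,z>0$, $w=d+u+z$ and $D=w^2-4ud$. Put

$$\psi=\frac{w-\sqrt D}{2u},\qquad \gamma=\frac{w-\sqrt D}{2d},\qquad p=w-u\psi=\frac d\psi=\frac u\gamma.$$

The numbers $\psi$ and $\gamma$ are the smaller roots of $us^2-ws+d$ and $ds^2-ws+u$. Both lie in $(0,1)$, since these polynomials are positive at $0$ and equal $-z$ at $1$.

**Proposition 5.** *Let $\ell=\infty$, with $d_i=d$ and $u_i=u$ for $i\ge0$, and $z_i=z$ for $i\ge1$. Then (A) holds and, with $n=\min(i,j)$,*

$$c(i,j)=-\frac{\gamma^j}{d}-\frac{\psi^{i-n}\gamma^{j-n}-\psi^i\gamma^j}{\sqrt D}.\tag{7}$$

*The same holds for $1\le\ell<\infty$ if the last row has $d_\ell=d$, $u_\ell=0$ and $z_\ell=p-d$.*

*Proof.* The probabilities $z_i/w_i$, $i\ge1$, are bounded away from zero, so the chain reaches $0$ almost surely and (A) holds. In both cases $t_i=\psi$, $p_i=p$ solves (2). Iterating (4) gives

$$c(i,j)=-\frac{\gamma^j}d-\frac1p\sum_{m=1}^n\psi^{i-m}\gamma^{j-m}.$$

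Sum the geometric progression and use $p(1-\psi\gamma)=w-2u\psi=\sqrt D$. ∎

Formula (7) gives the homogeneous results of [7, Sections 2.3–2.4]:

- $c(i,j)=\gamma^{j-i}c(i,i)$ for $j\ge i$;
- $c(i,j)-c(0,j)=\psi^{i-j}\bigl(c(j,j)-c(0,j)\bigr)$ for $i\ge j$;
- $c(i,i)\to-1/\sqrt D$ when $\ell=\infty$.

## 3 The Eigenvalues of Matrix $B$

Draw an arrow from $i$ to $i-1$, to $i+1$, or to $0$ when $d_i$, $u_i$, or $z_i$, respectively, is positive. In particular there is an arrow from $0$ to the extra vertex $-1$.

The proof of [7, Theorem 1] combines Gershgorin's theorem with a cited invertibility result. The following proof needs neither.

**Theorem 2.** *Let $\ell<\infty$. If every state has a path to $0$, then all eigenvalues of $B$ have negative real parts. Otherwise $B$ is singular.*

*Proof.* Suppose that every state has a path to $0$, and let $Bf=\lambda f$ with $f\ne0$. Among the indices that maximize $|f_i|$, choose one with the shortest path to $-1$. Scale $f$ so that $f_i=1$. By (1),

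$$\lambda=d_i(f_{i-1}-1)+u_i(f_{i+1}-1)+z_i(f_0-1).$$

No term has positive real part. The next vertex $j$ on the shortest path has $|f_j|<1$, by the choice of $i$ or because $f_{-1}=0$. Its term has negative real part, so $\operatorname{Re}\lambda<0$.

If some states have no path to $0$, no arrow leaves the set of those states. After reordering, $B$ is block triangular with a diagonal block whose row sums are zero. Hence $B$ is singular. ∎

So the conclusion holds for every finite nonsingular $B$. This includes all $B$ with $d_i+z_i>0$ for every $i$, and therefore the standing assumption of [7, Section 3].

## 4 Applications

The three applications in [7] can be read from Algorithm 1.

### 4.1 Stationary distributions

Let $Q$ be obtained from $B$ by adding $d_0$ to the $(0,0)$ entry, and suppose that the process with generator $Q$ is ergodic. Row $0$ of $CB=I$ gives $(\gamma_j)Q=0$. The stationary distribution is therefore proportional to the products $\gamma_j$ in (6).

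### 4.2 A birth-and-death process with an absorbing state

Take the infinite homogeneous rates of Section 2.2, but set $u_0=d_1=0$. Then (A) still holds, and (2) is solved by $t_1=0$ and $t_i=\psi$ for $i\ge2$. This gives $c(0,j)=0$ for $j\ge1$, and

$$c(1,1)=-\frac1{p_1}=-\frac1{z+u-d\gamma}.$$

### 4.3 Value functions

Let $Q$ be a conservative birth-and-death generator with bounded rates on the states $1\le i\le\ell$, and let $\alpha>0$ be a discount rate. Adjoin a state $0$ with $d_0=1$ and $u_0=0$, and put $d_1=0$ and $z_i=\alpha$ for $i\ge1$.

Then $z_i/w_i$ is bounded away from zero for $i\ge1$, so (A) holds. Both $B$ and $C$ are block lower triangular. Deleting row and column $0$ from $C$ therefore gives $(Q-\alpha I)^{-1}$.

## References

[1] J. Arcia-Manoleskos and M. Domínguez de la Iglesia. LU-type factorizations and Darboux transformations for continuous-time birth-death processes. arXiv:2601.14074, 2026.

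[2] Q. Bu and Y.Q. Zhao. GTH algorithm, censored Markov chains, and RG-factorization in block-form. arXiv:2604.14347, 2026.

[3] M.-F. Chen and Y.-H. Zhang. Unified representation of formulas for single birth processes. arXiv:1411.6099, 2014.

[4] D.P. Gaver, P.A. Jacobs, and G. Latouche. Finite birth-and-death models in randomly changing environments. *Advances in Applied Probability*, 16:715–731, 1984.

[5] W.K. Grassmann, M.I. Taksar, and D.P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33:1107–1116, 1985.

[6] D.P. Heyman. A decomposition theorem for infinite stochastic matrices. *Journal of Applied Probability*, 32:893–901, 1995.

[7] M.N. Katehakis, L.C. Smit, and F.M. Spieksma. On the solution to a countable system of equations arising in stochastic processes. arXiv:1510.05859, 2015.

[8] J.G. Kemeny, J.L. Snell, and A.W. Knapp. *Denumerable Markov Chains*. Springer, second edition, 1976.

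[9] H.-B. Li, T.-Z. Huang, X.-P. Liu, and H. Li. On the inverses of general tridiagonal matrices. *Linear Algebra and its Applications*, 433:965–983, 2010.

[10] P.N. Shivakumar and K.H. Chew. A sufficient condition for nonvanishing of determinants. *Proceedings of the American Mathematical Society*, 43:63–66, 1974.

[11] O. Taussky. A recurring theorem on determinants. *American Mathematical Monthly*, 56:672–676, 1949.
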